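\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof of the Wilks Theorem for Block Empirical Likelihood in Longitudinal Single-Index Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block empirical likelihood (BEL) gives confidence regions for longitudinal generalized partially linear single-index models, with the unknown link profiled out over $K$ cubic splines. Zhang, Wang, Lu and Ran (2026) state chi-square limits for the BEL statistic and its profile version under the growth condition $K^2/n\to0$. We show that this statement is false: whenever $K^4/n$ is unbounded, there is a model satisfying their assumptions in which the statistic diverges along a subsequence. We give a short proof of both limits under $K^4/n\to0$, with local profiling and with the supplementary regularity conditions made explicit. The proof combines a deterministic two-sided bound on the likelihood ratio with one linear expansion of the joint quasi-score. It requires no Lagrange-multiplier expansion, convex-hull lemma, entropy calculation or smoothness of a least favorable direction.
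\end{abstract}

\section{Introduction}

Repeated measurements on the same subject are correlated, usually in a way that the analyst does not wish to model in full. The generalized estimating equations (GEE) of \citet{LZ} address this through a mean model and a working correlation. A flexible choice of mean is the generalized partially linear single-index model (GPLSIM) of \citet{CFGW}, in which one linear combination of covariates acts through an unknown function. For the related additive model, \citet{CZH} established asymptotic normality of spline GEE estimators, using empirical-process theory, sub-Gaussian errors and smooth least favorable directions.

Empirical likelihood \citep{Owen,QL} converts estimating equations into confidence regions without a separate variance estimate. \citet{YCZ} applied it to longitudinal partially linear models with one weight per subject, while \citet{ZX} and \citet{LZXF} developed bias-corrected versions for partially linear single-index models. General results with estimated nuisance functions were obtained by \citet{HMV} and \citet{BEV}. These results start from high-level conditions on the plug-in estimating functions, and checking those conditions is the main task in a given model.

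The closest work is that of \citet{ZWLR}, hereafter ZWLR, who proposed a spline-profiled block empirical likelihood (BEL) for the longitudinal GPLSIM. Their main result, Theorem~3, asserts chi-square limits for the full and profile statistics. Their argument, the only one we know of, passes through a uniform rate for the nuisance estimator, a linearization, a convex-hull property, an expansion of the Lagrange multiplier and a local convexity claim. The linearization, their Lemma~4, bounds the effect of estimating the link by $\Op(\sqrt{K/n}+K^{-s})$ and then treats this as $\op(n^{-1/2})$. That step is invalid because the spline dimension $K$ diverges.

In this paper we correct the theorem and prove it by a shorter route. A correction cannot be avoided: ZWLR allow $K=o(n^{1/2})$, and we construct a counterexample whenever $K/n^{1/4}$ is unbounded. For $K=o(n^{1/4})$ we prove both limits. Our proof treats the regression and spline coefficients as a single vector. Each subject involves only boundedly many coordinates of this vector, so a dimension-free Gaussian comparison linearizes the joint score, and the spline block is then removed by an exact identity. An elementary inequality, whose two sides are monotone in a self-normalized sum, gives feasibility, the quadratic approximation and the profile limit at once.

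Section~\ref{sec:method} recalls the statistic. Section~\ref{sec:theory} states the results and lists the differences between our hypotheses and those of ZWLR. Section~\ref{sec:conclusion} records what remains open, and Appendix~\ref{app} contains the proofs.

\section{Methodology}\label{sec:method}

We write $\Pn f_i=n^{-1}\sum_{i=1}^nf_i$ and use $\|\cdot\|$ for Euclidean and operator norms. Positive constants $c,C$ do not depend on $n$.

\subsection{Longitudinal GPLSIM}

Subject $i$ contributes responses $Y_i=(Y_{i1},\dots,Y_{im_i})^\top$ and covariates $x_{ij}\in\R^p$, $z_{ij}\in\R^q$. With a known inverse link $h$, the model is
\[
\mu^0_{ij}=\E(Y_{ij}\mid x_{ij},z_{ij})=h\{x_{ij}^\top\beta_0+\eta_0(U_{ij})\},\qquad U_{ij}=z_{ij}^\top\alpha(\varphi_0),
\]
where $\alpha(\varphi)=(\sqrt{1-\|\varphi\|^2},\varphi^\top)^\top$. The target is $\theta=(\beta,\varphi)\in\R^d$, with $d=p+q-1$. Put $u_{ij}(\theta)=z_{ij}^\top\alpha(\varphi)$ and $\eps_i=Y_i-\mu_i^0$.

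\subsection{Sieve Approximation}

Let $B=(B_1,\dots,B_K)^\top$ be the cubic $B$-splines on an interval $\mathcal U$ with quasi-uniform knots. We multiply them by $\sqrt K$, which does not change any fitted function, and continue their end pieces as polynomials outside $\mathcal U$. We use the following classical facts \citep{deBoor,Schumaker}. Each $B_k$ is $C^2$ and is supported on at most four adjacent knot intervals. Moreover,
\begin{equation}\label{eq:spline}
|B_k^{(l)}(u)|\le CK^{l+1/2}\quad(0\le l\le3),\qquad
c\|\gamma\|^2\le\int_{\mathcal U}(B^\top\gamma)^2\le C\|\gamma\|^2,
\end{equation}
where the first bound holds within distance $1/K$ of $\mathcal U$, piecewise for $l=3$. Finally, if $\eta_0\in C^s(\mathcal U)$ with $2\le s\le4$, there is a spline $\eta^*=B^\top\gamma^*$ such that, on $\mathcal U$,
\begin{equation}\label{eq:approx}
|\eta^*-\eta_0|\le CK^{-s},\qquad |(\eta^*)'|+|(\eta^*)''|\le C.
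\end{equation}

\subsection{Profile Estimating Equations}

Set $\xi_{ij}(\theta,\gamma)=x_{ij}^\top\beta+B\{u_{ij}(\theta)\}^\top\gamma$ and $\mu_{ij}=h(\xi_{ij})$, and let $\mathsf B_i(\theta)$ be the matrix with rows $B\{u_{ij}(\theta)\}^\top$. For a variance function $v$ and a working correlation $R_i(\rho)$, define
\[
\Delta_i=\operatorname{diag}\{h'(\xi_{ij})\},\qquad A_i=\operatorname{diag}\{v(\mu_{ij})\},\qquad V_i=A_i^{1/2}R_i(\rho)A_i^{1/2}.
\]
Given $\theta$ and a fixed or estimated value $\rho=\widehat\rho$, the coefficient $\widehat\gamma(\theta)$ solves the inner equation
\begin{equation}\label{eq:inner}
\Pn\,\mathsf B_i(\theta)^\top\Delta_iV_i^{-1}\{Y_i-\mu_i(\theta,\gamma)\}=0.
\end{equation}
Let $G_i(\theta)$ be the total derivative of $\mu_i\{\theta,\widehat\gamma(\theta)\}$ in $\theta$, with $\widehat\rho$ held fixed. The estimating function of subject $i$ is
\begin{equation}\label{eq:g}
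g_i(\theta)=G_i(\theta)^\top V_i^{-1}(Y_i-\mu_i),\qquad\text{evaluated at }\gamma=\widehat\gamma(\theta).
\end{equation}

\subsection{Block Empirical Likelihood for $\theta$}

The BEL statistic is
\[
\ell(\theta)=\inf\Big\{-2\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_ig_i(\theta)=0\Big\},
\]
with $\inf\emptyset=\infty$. For $\theta=(\theta_1,\theta_2)$ with $\dim\theta_1=r$, the profile statistic over a neighborhood $\Theta_n$ of $\theta_0$ is
\[
\ell_{\rm prof}(\theta_1)=\inf\{\ell(\theta_1,\theta_2):(\theta_1,\theta_2)\in\Theta_n\}.
\]

\section{Asymptotic Theory}\label{sec:theory}

Replacing $\Pn$ by $\E$ and $\widehat\rho$ by its limit $\rho^\dagger$ in \eqref{eq:inner}--\eqref{eq:g} defines $\gamma_0(\theta)$ and $g_{i,0}(\theta)$. Let $H_0$ be the Jacobian of $\E g_{i,0}(\theta)$ at $\theta_0$, and let $S_0=\operatorname{Var}\{g_{i,0}(\theta_0)\}$. These objects depend on $K$, so bounds on them are understood to hold uniformly for large $n$.

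\subsection{Assumptions}

Assumptions~\ref{a1}--\ref{a8} are those of ZWLR, with the same numbering. Assumption~\ref{a9} collects what we add.

\begin{assumption}[Sampling]\label{a1}
Subjects are independent and $m_i\le M$. Dependence within a subject is unrestricted.
\end{assumption}

\begin{assumption}[Moments]\label{a2}
The covariates lie in a fixed compact set, and $\E\|g_{i,0}(\theta_0)\|^4\le C$.
\end{assumption}

\begin{assumption}[Link and variance]\label{a3}
The function $h$ is $C^2$ and $v$ is continuous. Both $h'$ and $v\circ h$ lie in $[c,C]$ near the range of the true linear predictor.
\end{assumption}

\begin{assumption}[Smoothness]\label{a4}
The interval $\mathcal U$ is compact, and $\eta_0\in C^s(\mathcal U)$ with $s\ge2$.
\end{assumption}

\begin{assumption}[Index density]\label{a5}
Each $U_{ij}$ takes values in $\mathcal U$ and has a density there with values in $[c,C]$.
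\end{assumption}

\begin{assumption}[Sieve dimension]\label{a6}
$K\to\infty$, $K^2/n\to0$ and $\sqrt nK^{-s}\to0$.
\end{assumption}

\begin{assumption}[Working covariance]\label{a7}
$\widehat\rho\to\rho^\dagger$ in probability, with $\rho^\dagger$ deterministic. Near the true parameter, the eigenvalues of $V_i$ lie in $[c,C]$.
\end{assumption}

\begin{assumption}[Local identifiability]\label{a8}
$\|\varphi_0\|<1$, $\|H_0^{-1}\|\le C$, and $\theta_0$ is a locally unique zero of $\E g_{i,0}(\theta)$.
\end{assumption}

\begin{assumption}[Supplementary conditions]\label{a9}
(a) Subjects are identically distributed, with $m_i$ possibly random. In addition, $v$ is $C^1$, $s\le4$, $\|S_0^{-1}\|\le C$, and $R_i(\rho)$ is continuous in $\rho$ and depends on $i$ only through $m_i$.
(b) Given $m_i$ and all covariates of subject $i$, the error $\eps_i$ has mean zero and second moment at most $C$. Also, $\E\|\eps_i\|^4<\infty$.
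\end{assumption}

The conditions in Assumption~\ref{a9}(a) are implicit in ZWLR. Their proofs take the subjects to be i.i.d.\ and $S_0$ to be positive definite. Their construction of $G_i$ differentiates $v$. Their Lemma~2 uses the approximation rate $K^{-s}$, which cubic splines attain in general only for $s\le4$. All three of their working correlation families have the stated form. Part~(b) is an additional requirement on the errors. Its mean condition is the usual one for GEE with a nondiagonal working correlation \citep{PA}. In the other direction, we never use the last clause of Assumption~\ref{a8}, which is restrictive when $\eta_0$ is not a spline.

Since identification is only local, roots and minima must be localized, as they are in the proofs of ZWLR. When $K^4/n\to0$, we take
\begin{equation}\label{eq:radius}
\Theta_n=\{\theta:\|\theta-\theta_0\|\le\delta_n\},\qquad \sqrt n\,\delta_n\to\infty,\qquad K^{3/2}\delta_n\to0.
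\end{equation}
Any such sequence is allowed, and $\delta_n=n^{-3/8}$ always qualifies. Because $K^{3/2}\sqrt{K/n}\to0$, we can also choose $\bar\delta_n$ with
\begin{equation}\label{eq:radius2}
\delta_n+\sqrt{K/n}=o(\bar\delta_n),\qquad K^{3/2}\bar\delta_n\to0.
\end{equation}
By $\widehat\gamma(\theta)$ and $\gamma_0(\theta)$ we mean the roots within distance $\bar\delta_n$ of $\gamma^*$. Their existence and uniqueness are part of Lemma~\ref{lem:lin}.

\subsection{Main Results}

\begin{lemma}[Two-sided bound for BEL]\label{lem:el}
Let $g_1,\dots,g_n\in\R^d$ be any vectors for which $S_n=\Pn g_ig_i^\top$ is invertible, and let $\ell$ be their BEL statistic. Put
\[
\bar g=\Pn g_i,\qquad T^2=n\bar g^\top S_n^{-1}\bar g,\qquad \kappa^2=\max_i g_i^\top(nS_n)^{-1}g_i,
\]
with $T,\kappa\ge0$. Then $\kappa\le1$ and
\[
\frac{T^2}{1+\kappa T}\le\ell\le\frac{T^2}{1-\kappa T},
\]
where the upper bound is asserted when $\kappa T<1$.
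\end{lemma}

\begin{remark}
The lower bound comes from weak duality, a viewpoint used by \citet{HMV}. The upper bound uses the linear weights of Euclidean likelihood \citep{Owen}, and \citet{Namkoong} likewise argues directly with linear weights. Bounds of this shape are familiar for self-concordant functions, which \citet{Owen13} connected with empirical likelihood. For our purpose the useful feature is that the lower bound holds for every $T$ and increases with $T$. We therefore never have to locate the minimizer of $\ell$.
\end{remark}

\begin{lemma}[Linearization of the profile score]\label{lem:lin}
Let Assumptions~\ref{a1}--\ref{a9} hold and let $K^4/n\to0$. With probability tending to one, the roots $\widehat\gamma(\theta)$ and $\gamma_0(\theta)$ exist, are unique and are $C^1$ on $\Theta_n$. For each $n$ there are centered i.i.d.\ vectors $\psi_i$ such that $\E\|\psi_i-g_{i,0}(\theta_0)\|^2\to0$ and, uniformly over $\Theta_n$,
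\begin{gather}
\Pn g_i(\theta)=\Pn\psi_i+H_0(\theta-\theta_0)+\op(n^{-1/2}+\|\theta-\theta_0\|),\label{eq:lin}\\
\Pn\|g_i(\theta)-\psi_i\|^2=\op(1).\label{eq:l2}
\end{gather}
\end{lemma}

\begin{remark}
As in \citet{CZH}, $\psi_i$ is obtained by block elimination in the joint information matrix. We carry out the elimination for each finite $K$ and never take a limit of the resulting direction. Thus no smoothness of the covariate distribution is needed. No rate of convergence is needed for $\widehat\rho$ either.
\end{remark}

\begin{theorem}[Wilks phenomenon]\label{thm:wilks}
Under Assumptions~\ref{a1}--\ref{a9} and $K^4/n\to0$, with $\Theta_n$ as in \eqref{eq:radius},
\[
\ell(\theta_0)\Rightarrow\chi^2_d,\qquad \ell_{\rm prof}(\theta_{1,0})\Rightarrow\chi^2_r.
\]
\end{theorem}

\begin{remark}
Working on a shrinking ball follows \citet{QL}. The profile limit also holds for the minimum over a larger set whenever the minimizer is within $\op(K^{-3/2})$ of $\theta_0$, since it then lies in some admissible $\Theta_n$ with probability tending to one. This covers every root-$n$ consistent minimizer.
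\end{remark}

\begin{theorem}[Failure for larger sieves]\label{thm:fail}
Let $K$ satisfy Assumption~\ref{a6} for some $2\le s\le4$, and suppose that $K^4/n$ is unbounded. There is a fixed distribution satisfying Assumptions~\ref{a1}--\ref{a9}, with equally spaced knots, for which $\ell(\theta_0)\to\infty$ in probability along a subsequence.
\end{theorem}

\begin{remark}
Taking, for example, $K=\lceil n^{0.3}\rceil$ disproves Theorem~3 of ZWLR as stated. The inner equation in the example is linear, so no choice of root is involved. The divergence arises because each error enters both the fitted slope $\widehat\eta'$ and the residual that multiplies it. This is an own-observation bias of the kind studied by \citet{NR}. For $s=3,4$, Theorem~\ref{thm:wilks} covers $n^{1/(2s)}\ll K\ll n^{1/4}$. For $s=2$, Assumption~\ref{a6} forces $K^4/n\to\infty$, so every sequence that it permits has a counterexample.
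\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Wilks theorem for spline-profiled BEL follows from one expansion of the joint score and one deterministic inequality. It does not hold on the whole range $K=o(n^{1/2})$ originally claimed. It holds for $K=o(n^{1/4})$, and the exponent $1/4$ cannot be increased under these assumptions.

Several questions remain. We have not settled the borderline case $K\asymp n^{1/4}$, and we do not claim that Assumption~\ref{a9} is minimal. We also do not prove consistency of a profile minimizer over a fixed parameter set. Finally, the conditional variance in our counterexample is only known to be continuous, so smoother conditional moments may permit larger sieves.

\begin{thebibliography}{99}

\bibitem[Adams and Fournier(2003)]{AF}
Adams, R.~A. and Fournier, J.~J.~F. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.

\bibitem[Bravo et~al.(2020)]{BEV}
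Bravo, F., Escanciano, J.~C. and Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. \emph{Ann. Statist.} 48, 1--26.

\bibitem[Carroll et~al.(1997)]{CFGW}
Carroll, R.~J., Fan, J., Gijbels, I. and Wand, M.~P. (1997). Generalized partially linear single-index models. \emph{J. Amer. Statist. Assoc.} 92, 477--489.

\bibitem[Cheng et~al.(2014)]{CZH}
Cheng, G., Zhou, L. and Huang, J.~Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. \emph{Bernoulli} 20, 141--163.

\bibitem[de~Boor(2001)]{deBoor}
de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised ed. Springer.

\bibitem[Hjort et~al.(2009)]{HMV}
Hjort, N.~L., McKeague, I.~W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

\bibitem[Li et~al.(2010)]{LZXF}
Li, G., Zhu, L., Xue, L. and Feng, S. (2010). Empirical likelihood inference in partially linear single-index models for longitudinal data. \emph{J. Multivariate Anal.} 101, 718--732.

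\bibitem[Liang and Zeger(1986)]{LZ}
Liang, K.-Y. and Zeger, S.~L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

\bibitem[Maurer(2016)]{Maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

\bibitem[Namkoong(2026)]{Namkoong}
Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

\bibitem[Newey and Robins(2018)]{NR}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Owen(2001)]{Owen}
Owen, A.~B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.

\bibitem[Owen(2013)]{Owen13}
Owen, A.~B. (2013). Self-concordance for empirical likelihood. \emph{Canad. J. Statist.} 41, 387--397.

\bibitem[Pepe and Anderson(1994)]{PA}
Pepe, M.~S. and Anderson, G.~L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23, 939--951.

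\bibitem[Qin and Lawless(1994)]{QL}
Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

\bibitem[Schumaker(2007)]{Schumaker}
Schumaker, L.~L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[You et~al.(2006)]{YCZ}
You, J., Chen, G. and Zhou, Y. (2006). Block empirical likelihood for longitudinal partially linear regression models. \emph{Canad. J. Statist.} 34, 79--96.

\bibitem[Zhang et~al.(2026)]{ZWLR}
Zhang, T., Wang, Y., Lu, Y. and Ran, M. (2026). Block empirical likelihood inference for longitudinal generalized partially linear single-index models. arXiv:2602.14981.

\bibitem[Zhu and Xue(2006)]{ZX}
Zhu, L. and Xue, L. (2006). Empirical likelihood confidence regions in a partially linear single-index model. \emph{J. R. Stat. Soc. Ser. B} 68, 549--570.

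\end{thebibliography}

\appendix

\section{Proofs}\label{app}

We first expand the joint score. Lemmas~\ref{lem:el} and~\ref{lem:lin} and Theorem~\ref{thm:wilks} then follow in order. The counterexample comes last and is not needed for them.

\subsection{Auxiliary Lemmas}

The first lemma is a form of the Gaussian vector-contraction argument; see \citet{Maurer} and the references there.

\begin{lemma}[Sums of local functions]\label{lem:max}
Let $f_1,\dots,f_n$ be independent centered random functions on a subset of a Euclidean space with diameter at most $D$, all vanishing at a fixed point $x_0$. Suppose that
\[
|f_i(x)-f_i(y)|^2\le L_i^2\sum_{k\in J_i}(x_k-y_k)^2,
\]
where $\E L_i^2\le L^2$ and $J_i$ is a random set of at most $J$ coordinates. Then $\E\sup_x|\Pn f_i(x)|\le CDL\sqrt{J/n}$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $\nu_i,\nu_{ik}$ be independent standard normal variables, independent of the data. Gaussian symmetrization and $f_i(x_0)=0$ give
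\[
\E\sup_x\Big|\sum_if_i(x)\Big|\le C\,\E\sup_x\sum_i\nu_if_i(x).
\]
The Sudakov--Fernique inequality states that if one centered Gaussian process has increment variances no larger than those of another, then its expected supremum is no larger; both facts are in \citet[Chapters~6--7]{Vershynin}. Conditionally on the data, it allows us to replace $\sum_i\nu_if_i(x)$ by $\Gamma^\top(x-x_0)$, where $\Gamma_k=\sum_{i:k\in J_i}L_i\nu_{ik}$. The supremum of this process is at most $D\|\Gamma\|$, and $\E\|\Gamma\|^2\le nJL^2$.
\end{proof}

\paragraph{The joint score.}
Write $t=(\theta,\gamma)$ and $t_0=(\theta_0,\gamma^*)$, and let
\[
\mathcal T=\{t:\|\theta-\theta_0\|\le\bar\delta_n,\ \|\gamma-\gamma^*\|\le\bar\delta_n\}.
\]
Dots denote derivatives in $t$. We parametrize the working correlation by the list $\omega$ of the symmetric matrices $R_i^{-1}$, one for each cluster size that occurs. Then $\widehat\omega\to\omega^\dagger$ in probability. Fix a closed ball $\Omega$ about $\omega^\dagger$ on which these matrices are positive definite. The matrix $Q_i=V_i^{-1}\Delta_i$ is $C^1$ in the linear predictor $\xi_i$ and linear in $\omega$. Suppressing $\omega$, define
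\begin{gather*}
W_i(t)=V_i^{-1}\dot\mu_i(t)=Q_i\{\xi_i(t)\}\dot\xi_i(t),\qquad
F_n(t)=\Pn W_i(t)^\top\{Y_i-\mu_i(t)\},\\
\zeta=\Pn W_i(t_0)^\top\eps_i,\qquad \Sigma=\E\,W_i(t_0)^\top\dot\mu_i(t_0).
\end{gather*}
Equation \eqref{eq:inner} says that the $\gamma$-block $F_{n,\gamma}$ vanishes. All four objects are linear in $\omega$. Hence bounds on them for fixed $\omega$ hold uniformly on $\Omega$, and also hold for their $\omega$-derivatives.

\paragraph{A local seminorm.}
Let $I_i$ be the set of $k$ for which $B_k$ is not identically zero within distance $1/K$ of some $U_{ij}$. Then $|I_i|\le C$ and $\mathbb P(k\in I_i)\le C/K$. On $\mathcal T$ each index moves by $o(1/K)$, so subject $i$ involves only the spline coordinates in $I_i$. For a direction $a=(a_\theta,a_\gamma)$, set
\[
|a|_i^2=\|a_\theta\|^2+K\sum_{k\in I_i}a_{\gamma,k}^2\le K\|a\|^2.
\]
With probability tending to one,
\begin{equation}\label{eq:norm}
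\Pn(1+\|\eps_i\|^2)|a|_i^2\le C\|a\|^2\quad\text{for all }a,
\end{equation}
and the same holds with $\E$ in place of $\Pn$. Indeed, the left side is a diagonal quadratic form. By Assumption~\ref{a9}(b), its coefficients have bounded means, and their variances sum to $O(K^2/n)=o(1)$. Chebyshev's inequality gives \eqref{eq:norm}.

Next we bound derivatives on $\mathcal T$. Since $(\eta^*)''$ is bounded and piecewise linear, $(\eta^*)'''=O(K)$. For $\eta=B^\top\gamma$, \eqref{eq:spline} and \eqref{eq:radius2} give $(\eta-\eta^*)^{(l)}=o(K^{l-1})$ for $0\le l\le3$. Thus $\eta'=O(1)$, $\eta''=O(K)$ and $\eta'''=O(K^2)$ within distance $1/K$ of $\mathcal U$, and $\xi_i(t)$ converges uniformly to the true linear predictor. With $u=u_{ij}(\theta)$,
\begin{align*}
\dot\xi_{ij}a&=x_{ij}^\top a_\beta+\eta'(u)\,\dot ua+B(u)^\top a_\gamma,\\
\ddot\xi_{ij}[a,b]&=\eta''(u)(\dot ua)(\dot ub)+\eta'(u)\,\ddot u[a,b]+B'(u)^\top\{(\dot ub)a_\gamma+(\dot ua)b_\gamma\}.
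\end{align*}
It follows that $\ddot\xi_i$ is $CK^{5/2}$-Lipschitz in $t$, and that each $D_i\in\{\dot\xi_i,\dot\mu_i,W_i\}$ satisfies
\begin{equation}\label{eq:der}
\|D_ia\|\le C|a|_i,\qquad \|\dot D_i[a,b]\|\le CK\,(|a|_i\|b\|+\|a\|\,|b|_i).
\end{equation}
For $\dot\mu_i$ and $W_i$, the chain rule adds a term of size $C|a|_i|b|_i$, which the second bound absorbs. By \eqref{eq:approx} and \eqref{eq:der},
\begin{equation}\label{eq:mean}
\|\mu_i^0-\mu_i(t)\|\le C(K^{-s}+|t-t_0|_i).
\end{equation}
We also have
\begin{equation}\label{eq:sigma}
\|\Sigma\|\le C,\qquad \Sigma_{\gamma\gamma}\succeq cI,\qquad \|\zeta\|=\Op(\sqrt{K/n}).
\end{equation}
The first bound follows from \eqref{eq:norm}--\eqref{eq:der}, the second from \eqref{eq:spline} and Assumptions~\ref{a3}, \ref{a5} and~\ref{a7}, and the third from $\|W_i\|\le C\sqrt K$.

\begin{lemma}[Expansion of the joint score]\label{lem:joint}
Under the conditions of Lemma~\ref{lem:lin}, uniformly over $t\in\mathcal T$ and $\omega\in\Omega$,
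\begin{align}
F_n(t)&=\zeta-\Sigma(t-t_0)+\Op(K\|t-t_0\|^2)+\op(n^{-1/2}),\label{eq:F}\\
\dot F_n(t)&=-\Sigma+\op(1).\label{eq:Fdot}
\end{align}
Both statements hold for $\E F_n$, with $\zeta=0$ and deterministic remainders.
\end{lemma}

\begin{proof}
Split $F_n=\bar F+N$, where $\bar F(t)=\Pn W_i(t)^\top\{\mu_i^0-\mu_i(t)\}$ and $N(t)=\Pn W_i(t)^\top\eps_i$.

\emph{The drift.} The Jacobian of $\bar F$ is
\[
-\Pn W_i(t)^\top\dot\mu_i(t)+\Pn\dot W_i(t)^\top\{\mu_i^0-\mu_i(t)\}.
\]
By \eqref{eq:norm}--\eqref{eq:mean} and Cauchy--Schwarz, the first term is $CK$-Lipschitz in $t$, and the second has norm at most $CK(K^{-s}+\|t-t_0\|)$. At $t_0$ the first term is $-\Sigma+\Op(K/\sqrt n)$, being an i.i.d.\ average of matrices with Frobenius norm $O(K)$. The Jacobian is therefore
\[
-\Sigma+\Op(K)\,(n^{-1/2}+\|t-t_0\|).
\]
Also $\bar F(t_0)=\Op(K^{-s})=\op(n^{-1/2})$. Integrating from $t_0$ and using $K\bar\delta_n\to0$ gives both claims for $\bar F$, with $\zeta=0$. The same calculation with $\E$ in place of $\Pn$ gives them for $\E F_n=\E\bar F$.

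\emph{The noise.} Since $N(t_0)=\zeta$, it remains to show that $N(t)-N(t_0)=\op(n^{-1/2})$ and $\dot N(t)=\op(1)$. We apply Lemma~\ref{lem:max} in the variable
\[
x=\big(a,\ b,\ (t-t_0)/\bar\delta_n,\ \omega\big),\qquad\|a\|,\|b\|\le1.
\]
Its range has bounded diameter, and subject $i$ involves boundedly many of its coordinates. The two functions used below are centered and vanish at $a=0$.

By \eqref{eq:der}, the function $\eps_i^\top\{W_i(t)-W_i(t_0)\}a$ has Lipschitz constant $CK^{3/2}\bar\delta_n\|\eps_i\|$ in $x$. Hence
\[
\sup\|N(t)-N(t_0)\|=\Op(K^{3/2}\bar\delta_n/\sqrt n)=\op(n^{-1/2}).
\]
Next, $a^\top\dot N(t)b=\Pn\eps_i^\top\dot W_i[a,b]$, where
\[
\dot W_i[a,b]=\partial_\xi Q_i\{\xi_i(t)\}[\dot\xi_ib]\,\dot\xi_ia+Q_i\{\xi_i(t)\}\,\ddot\xi_i[a,b].
\]
Replace $\partial_\xi Q_i\{\xi_i(t)\}$ by its value at $t_0$. By uniform continuity and \eqref{eq:norm}, this changes the average by at most $o(1)\,\Pn\|\eps_i\||a|_i|b|_i=\op(1)$. The modified $\dot W_i[a,b]$ is $CK^{3/2}$-Lipschitz in $(a,b,\omega)$ and $CK^{5/2}$-Lipschitz in $t$, hence $CK^{3/2}$-Lipschitz in $x$. Lemma~\ref{lem:max} bounds the modified average uniformly by $\Op(K^{3/2}/\sqrt n)=\op(1)$.
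\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Lemma~\ref{lem:el}]
Put $y_i=(nS_n)^{-1/2}g_i$ and $y=\sum_iy_i$. Then $\sum_iy_iy_i^\top=I$, $\|y\|=T$ and $\max_i\|y_i\|=\kappa\le1$. From $x-\log(1+x)=\int_0^xw(1+w)^{-1}dw$ we get
\begin{equation}\label{eq:log}
2\log(1+x)\ge2x-\frac{x^2}{1-b}\qquad(|x|\le b<1).
\end{equation}
Take $\lambda=y/(1+\kappa T)$, so that $|\lambda^\top y_i|\le\kappa T/(1+\kappa T)$. Any feasible weights satisfy
\[
\sum_i\log\{np_i(1+\lambda^\top y_i)\}\le\sum_i\{np_i(1+\lambda^\top y_i)-1\}=0.
\]
Hence, by \eqref{eq:log},
\[
\ell\ge2\sum_i\log(1+\lambda^\top y_i)\ge2\lambda^\top y-(1+\kappa T)\|\lambda\|^2=\frac{T^2}{1+\kappa T}.
\]
If $\kappa T<1$, the numbers $1-y^\top y_i$ are positive, sum to $n-T^2$, and satisfy $\sum_i(1-y^\top y_i)y_i=0$. After normalization they are feasible weights, and \eqref{eq:log} gives
\[
\ell\le-2\sum_i\log(1-y^\top y_i)+2n\log(1-T^2/n)\le2T^2+\frac{T^2}{1-\kappa T}-2T^2.\qedhere
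\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Define
\[
P=\begin{pmatrix}I_d\\-\Sigma_{\gamma\gamma}^{-1}\Sigma_{\gamma\theta}\end{pmatrix},\qquad H=P^\top\Sigma P.
\]
Since $\Sigma$ is symmetric, $P^\top\Sigma=(H,\,0)$. By \eqref{eq:sigma} and the linearity of $\Sigma$ in $\omega$, the matrices $P,H$ and their $\omega$-derivatives of each order are bounded on $\Omega$, uniformly in $n$. Set $\psi_i=P^\top W_i(t_0)^\top\eps_i$, evaluated at $\omega^\dagger$. All remainders below are uniform over $\Theta_n$.

\paragraph{The inner root.}
Work at $\omega=\widehat\omega$. By \eqref{eq:Fdot}, the map $\gamma\mapsto\gamma+\Sigma_{\gamma\gamma}^{-1}F_{n,\gamma}(\theta,\gamma)$ has Lipschitz constant $\op(1)$ on the ball $\|\gamma-\gamma^*\|\le\bar\delta_n$. By \eqref{eq:sigma} and \eqref{eq:F}, it moves the center by $\Op(\sqrt{K/n}+\|\theta-\theta_0\|)=\op(\bar\delta_n)$. With probability tending to one it is thus a contraction of the ball. Its unique fixed point $\widehat\gamma(\theta)$ is interior, and $\widehat t=(\theta,\widehat\gamma(\theta))$ satisfies
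\begin{equation}\label{eq:rate}
\|\widehat t-t_0\|=\Op(\sqrt{K/n}+\|\theta-\theta_0\|).
\end{equation}
By the implicit function theorem and \eqref{eq:Fdot}, $\widehat t$ is $C^1$ in $\theta$, with Jacobian $\widehat P=P+\op(1)$.

\paragraph{The average score.}
By \eqref{eq:g}, $g_i(\theta)=\widehat P^\top W_i(\widehat t)^\top\{Y_i-\mu_i(\widehat t)\}$. The $\gamma$-block of $F_n(\widehat t)$ is zero, and $\widehat P$ and $P$ have the same $\theta$-block. We therefore have the exact identity
\[
\Pn g_i(\theta)=\widehat P^\top F_n(\widehat t)=P^\top F_n(\widehat t).
\]
By \eqref{eq:rate}, $K\|\widehat t-t_0\|^2=\Op(K^2/n+K\delta_n\|\theta-\theta_0\|)$. Since $K^2/n=o(n^{-1/2})$, substituting \eqref{eq:F} yields, at $\omega=\widehat\omega$,
\begin{equation}\label{eq:prelin}
\Pn g_i(\theta)=P^\top\zeta-H(\theta-\theta_0)+\op(n^{-1/2}+\|\theta-\theta_0\|).
\end{equation}
To replace $\widehat\omega$ by $\omega^\dagger$, let $X(\omega)=\sqrt nP^\top\zeta$. Each partial derivative of $X$ is a normalized sum of centered i.i.d.\ vectors, with bounded second moment by \eqref{eq:norm}--\eqref{eq:der}. Sobolev's inequality on the ball $\Omega$, of fixed dimension $k$ \citep{AF}, gives
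\[
\sup_\Omega\|\nabla X\|^2\le C\sum_{|\nu|\le k+1}\int_\Omega\|\partial^\nu X\|^2=\Op(1).
\]
Thus $X(\widehat\omega)=X(\omega^\dagger)+\op(1)=\sqrt n\,\Pn\psi_i+\op(1)$. As $H$ is Lipschitz in $\omega$, the right side of \eqref{eq:prelin} may be evaluated at $\omega^\dagger$.

\paragraph{The individual scores.}
Let $\widehat a$ and $a$ be corresponding columns of $\widehat P$ and $P(\omega^\dagger)$, so that $\|a\|\le C$ and $\|\widehat a-a\|=\op(1)$. By \eqref{eq:der}--\eqref{eq:mean}, the corresponding coordinate of $g_i(\theta)-\psi_i$ is bounded in absolute value by
\[
C\|\eps_i\|\big\{|\widehat a-a|_i+K|\widehat t-t_0|_i+(K\bar\delta_n+\|\widehat\omega-\omega^\dagger\|)|a|_i\big\}
+C(K^{-s}+\sqrt K\bar\delta_n)|\widehat a|_i.
\]
Squaring, averaging and applying \eqref{eq:norm} proves \eqref{eq:l2}.

\paragraph{The population quantities.}
Lemma~\ref{lem:joint} and \eqref{eq:norm} also hold with $\E$ in place of $\Pn$. The first and third steps therefore apply to $\E F_n$ at $\omega^\dagger$. They produce $\gamma_0(\theta)$, show that $(\theta,\gamma_0(\theta))$ has Jacobian $P+o(1)$, and give $\E\|g_{i,0}(\theta_0)-\psi_i\|^2\to0$. Finally, $\E g_{i,0}(\theta)$ is the $\theta$-block of $\E F_n(\theta,\gamma_0(\theta))$. The chain rule and \eqref{eq:Fdot} give
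\[
H_0=-(\Sigma_{\theta\theta},\Sigma_{\theta\gamma})P+o(1)=-H+o(1),
\]
which turns \eqref{eq:prelin} into \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wilks}]
By Lemma~\ref{lem:lin} and Assumption~\ref{a2}, the variables $\|\psi_i\|^2$ are uniformly integrable over $n$, and $\operatorname{Var}(\psi_i)=S_0+o(1)$. Lindeberg's theorem, the weak law of large numbers and a union bound give
\[
Z_n=\sqrt nS_0^{-1/2}\Pn\psi_i\Rightarrow\mathcal N(0,I_d),\qquad \Pn\psi_i\psi_i^\top=S_0+\op(1),\qquad\max_i\|\psi_i\|=\op(\sqrt n).
\]
By \eqref{eq:l2}, the last two statements also hold for $g_i(\theta)$, uniformly over $\Theta_n$. In the notation of Lemma~\ref{lem:el}, therefore, $\bar\kappa=\sup_{\Theta_n}\kappa(\theta)=\op(1)$.

Put $x=\sqrt n(\theta-\theta_0)$ and $L=S_0^{-1/2}H_0$. Since $L^{-1}$ is bounded, $\|x\|\le C\|Z_n+Lx\|+\Op(1)$. Hence \eqref{eq:lin} gives, uniformly,
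\[
T(\theta)=\{1+\op(1)\}\|Z_n+Lx\|+\op(1).
\]
The minimum of $\|Z_n+Lx\|$ over $x\in\{0\}\times\R^{d-r}$ is $\|\Pi_nZ_n\|$, where $\Pi_n$ is a deterministic orthogonal projection of rank $r$. It is attained at a point $x=\Op(1)$, which is admissible with probability tending to one because $\sqrt n\delta_n\to\infty$. Thus
\[
T_*=\inf\{T(\theta):\theta\in\Theta_n,\ \theta_1=\theta_{1,0}\}=\|\Pi_nZ_n\|+\op(1).
\]
The projections of rank $r$ form a compact set, so $T_*^2\Rightarrow\chi^2_r$. Both bounds in Lemma~\ref{lem:el} increase with $T$. With probability tending to one, it follows that
\[
\frac{T_*^2}{1+\bar\kappa T_*}\le\ell_{\rm prof}(\theta_{1,0})\le\frac{T_*^2}{1-\bar\kappa T_*}.
\]
This proves the profile limit, and the case $r=d$ is the limit of $\ell(\theta_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
We construct a family of models indexed by a function $f$ and choose $f$ at the end.

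\paragraph{The model.}
Take $m_i=1$, $p=1$, $q=2$, the identity link and $v\equiv1$. Let $z_i=(U_i,w_i)$ be the first two coordinates of a uniform point on the unit sphere of $\R^3$. Let $x_i$ and $\sigma_i$ be symmetric random signs, independent of each other and of $z_i$. For $f\in C[-1,1]$ with $\|f\|_\infty\le1/2$, set
\[
Y_i=U_i+\eps_i,\qquad\eps_i=\sigma_i\{1+w_if(U_i)\}^{1/2}.
\]
Thus $\theta_0=0$, $\eta_0(u)=u$ and $\mathcal U=[-1,1]$. For every unit vector $\alpha$, the index $z_i^\top\alpha$ is uniform on $\mathcal U$, and $\E(U_i\mid z_i^\top\alpha)=\alpha_1z_i^\top\alpha$. Linear functions are splines, so the population profiled mean is $x_i\beta+\alpha_1z_i^\top\alpha$ for every $K$. Its mean squared error is $1+\beta^2+\varphi^2/3$. Consequently
\[
\E g_{i,0}(\theta)=-(\beta,\varphi/3)^\top,\qquad g_{i,0}(\theta_0)=(x_i,w_i)^\top\eps_i,\qquad S_0=-H_0=\operatorname{diag}(1,1/3),
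\]
and Assumptions~\ref{a1}--\ref{a9} hold.

Let $e(u)\in\R^K$ be a basis of the spline space that is orthonormal for the law of $U_i$, and write $e_i=e(U_i)$ and $e_i'=e'(U_i)$. By \eqref{eq:spline}, $\|e_i\|\le CK^{1/2}$ and $\|e_i'\|\le CK^{3/2}$. Since $\E(w_i\mid U_i)=0$, second moments give
\begin{align*}
\Lambda&=\Pn e_ie_i^\top=I+\Op(K/\sqrt n),&
\Lambda_1&=\Pn w_ie_i'e_i^\top=\Op(K^2/\sqrt n),\\
y&=\sqrt n\,\Pn e_i\eps_i=\Op(K^{1/2}),&
y_1&=\sqrt n\,\Pn w_ie_i'\eps_i=\Op(K^{3/2}).
\end{align*}
At $\theta_0$ the fitted link is $\widehat\eta(u)=u+n^{-1/2}e(u)^\top\Lambda^{-1}y$. The residuals $\widehat\eps_i=Y_i-\widehat\eta(U_i)$ satisfy $\max_i|\widehat\eps_i|=\Op(1)$ and
\begin{equation}\label{eq:res}
\sum_ie_i\widehat\eps_i=0,\qquad
\sum_iw_ie_i'\widehat\eps_i=\sqrt n\,(y_1-\Lambda_1\Lambda^{-1}y)=\Op(\sqrt nK^{3/2}).
\end{equation}
From now on $g_i=G_i\widehat\eps_i$ denotes the $\varphi$-coordinate of $g_i(\theta_0)$. Here $G_i=w_i\widehat\eta'(U_i)+e_i^\top b$, where $b$ is the $\varphi$-derivative of the fitted coefficient vector. Put $a_n=\sqrt n+K^3/\sqrt n$, and note that $a_n\ge K^{3/2}$.

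\paragraph{The sum of squares.}
Differentiating the inner equation in $\varphi$ gives $\sum_ie_iG_i=\sum_iw_ie_i'\widehat\eps_i$. By \eqref{eq:res}, the projection of the vector $(G_i)$ onto the column space of the spline design has squared length $\Op(K^3)$. The orthogonal component has squared length at most $\sum_i\widehat\eta'(U_i)^2$. This is $\Op(n+K^3)$ by \eqref{eq:spline} and \eqref{eq:norm}, whose proof needs only $K^2/n\to0$. Hence $\sum_ig_i^2=\Op(a_n^2)$.

\paragraph{The sum.}
Given the covariates, $\sum_iw_i\widehat\eps_i$ is centered with variance at most $3n/2$. Therefore \eqref{eq:res} gives
\[
\sum_ig_i=\sum_iw_i\widehat\eps_i+y^\top\Lambda^{-1}(y_1-\Lambda_1\Lambda^{-1}y)=y^\top y_1+\Op(a_n).
\]
In $y^\top y_1=n^{-1}\sum_{i,j}\eps_i\eps_jw_je_i^\top e_j'$, the off-diagonal part is centered with variance at most $C\,\E\|e_i'\|^2=O(K^3)$. The diagonal part has variance $O(K^4/n)=O(K^3)$. Write $\mathcal K(u)=\|e(u)\|^2$. Since $\E(w_i^2\mid U_i)=(1-U_i^2)/2$, the diagonal part has mean
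\[
\tau_n(f)=\frac18\int_{-1}^1f(u)(1-u^2)\mathcal K'(u)\,du.
\]
Thus $\sum_ig_i=\tau_n(f)+\Op(a_n)$.

\paragraph{The choice of $f$.}
Consider a knot interval $I\subset[-1/2,1/2]$. With equally spaced knots, any $B_k$ whose support contains $I$ satisfies $|B_k'''|\ge cK^{7/2}$ on $I$. Its $L^2$ norm is bounded, so $\|e'''\|\ge cK^{7/2}$ on $I$. There $\mathcal K$ is a polynomial of degree six with leading coefficient $\|e'''\|^2/36\ge cK^7$. Rescaling $I$ to unit length and using the equivalence of norms on polynomials of degree at most five, we obtain
\[
\int_I|\mathcal K'|\ge cK^7|I|^6\ge cK.
\]
There are at least $cK$ such intervals, so the linear functional $\tau_n$ on $C[-1,1]$ has norm at least $cK^2$.

By hypothesis, $K^2/a_n=(\sqrt n/K^2+K/\sqrt n)^{-1}$ is unbounded. The uniform boundedness principle therefore supplies a fixed $f$, which we scale to have $\|f\|_\infty\le1/2$, such that $|\tau_n(f)|/a_n\to\infty$ along a subsequence. Along it,
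\[
T=\Big|\sum_ig_i\Big|\Big/\Big(\sum_ig_i^2\Big)^{1/2}\to\infty\quad\text{in probability}.
\]
Dropping the $\beta$-constraint can only decrease $\ell$. Lemma~\ref{lem:el}, applied to the $\varphi$-coordinate with $\kappa\le1$, now gives $\ell(\theta_0)\ge T^2/(1+T)\to\infty$.
\end{proof}

\end{document}
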